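# The Price of Feedback in Autoregressive Learning: Sharp Joint-KL Rates for Log-Loss Training

Claude

*Autonomous unpublished manuscript*

## Abstract

In next-token prediction, each token serves first as a label and then as part of later inputs. We ask what this feedback costs log-loss empirical risk minimization (ERM) in joint Kullback–Leibler (KL) divergence. To isolate it, we compare a process with a twin that has the same contexts and population loss but freshly drawn tokens. For fully shared classes on binary tokens, we determine the worst-case estimation error of ERM, up to logarithms, for every fat-shattering profile, sample size, horizon $H$, and amount of feedback. The upper bound allows misspecification, and the lower bound holds under any data-independent penalty. Feedback inflates the worst-case error by at most $\sqrt H$, and this factor is attained. The loss already occurs on classical convex Donsker classes, the functions of bounded $p$-variation with $1<p<2$. On these classes, every accurate policy can be beaten in likelihood on all training trajectories at once, so robust likelihood methods fail as well. For constant rollout regret, ERM needs $\widetilde\Theta(H^p)$ trajectories, whereas $\widetilde O(H)$ suffice without feedback or with sample splitting.

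## 1 Introduction

An autoregressive model is trained on $n$ sequences of length $H$ by treating their $N=nH$ positions as labeled examples and minimizing the log-loss. The population version of this objective is the joint KL divergence between sequence laws. Xu, Yuan and Zhan (2026) study the resulting estimator $\hat f$ through oracle inequalities of the form

$$
\mathrm{KL}(P^{f^\star}\|P^{\hat f})\ \le\ \underbrace{C_{\rm apx}\inf_{f\in\mathcal F}\mathrm{KL}(P^{f^\star}\|P^f)}_{\text{approximation error}}\ +\ \text{estimation error}.
$$

For a finite fully shared class they obtain $C_{\rm apx}=O(1)$ and estimation error of order $H\log|\mathcal F|/n$.

They attribute the cost of long horizons to endogeneity: earlier tokens generate later prefixes. Their theorems do not isolate this effect. The upper bounds use covers that are uniform over all prefixes, so the way prefixes are generated plays no role. The main lower bound uses independent tokens. This leaves a natural question: *if the law of the contexts and the population loss of every policy are held fixed, how much does log-loss training lose because its labels feed back into its inputs?*

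One line of work suggests that the answer is nothing. Analyses of behavior cloning (Foster et al., 2024; Rohatgi et al., 2025), coverage (Chen et al., 2025), and dependent regression (Ziemann and Tu, 2022) fix a finite class or a supremum-norm cover before seeing the data. For a fixed policy, martingale noise concentrates as independent noise does. Sequential complexities (Rakhlin et al., 2015) extend this argument, but give no nontrivial bound even for thresholds on an interval.

A second line uses ordinary combinatorial dimensions. For deterministic generators, fitting all observed tokens is optimal up to logarithms (Joshi et al., 2025; Yang et al., 2026). For stochastic generators, the general reduction of Doron-Arad et al. (2026) keeps one token per trajectory. That avoids feedback by discarding the other $H-1$ tokens.

We show that feedback has a polynomial price for stochastic generators, and we determine that price. The mechanism is memorization. A single threshold has VC dimension one, but when the context encodes the prefix, it can fit every token of a trajectory. Table 1 gives the rates for polynomial complexity.

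| Dimension $t^{-p}$ at scale $t$ | ERM without feedback | Term added to ERM by feedback rate $\beta$ | Split learner, any $\beta$ |
|---|---|---|---|
| $0<p\le1$ | $N^{-2/(2+p)}+n^{-1}$ | none | $N^{-2/(2+p)}+n^{-1}$ |
| $1<p\le2$ | $N^{-2/(2+p)}+n^{-1}$ | $\beta^{1-1/p}n^{-1/p}$ | $N^{-2/(2+p)}+n^{-1}$ |
| $p>2$ | $N^{-1/p}+n^{-2/p}$ | $\beta^{1/2}n^{-1/p}$ | $N^{-2/(2+p)}+n^{-2/p}$ |

*Table 1: Joint-KL estimation error divided by $H$, up to logarithms. The ERM rates are matching worst-case upper and lower bounds. The last column is an upper bound.*

### 1.1 Main Results and Takeaways

- **An oracle inequality that quantifies feedback.** Theorem 3.1 bounds the error of ERM through the ordinary fat-shattering dimension and a feedback rate $\beta\in[0,1]$. It needs no mixing, realizability, or uniform cover.

- **A matching lower bound for every profile.** Theorem 4.1 matches this bound for all $n,H,\beta$, even if ERM receives an arbitrary data-independent penalty. The largest possible price of feedback is $\sqrt H$ (Corollary 4.2).

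- **Failure on a classical convex class.** The feedback term is attained on functions of bounded $p$-variation. On sufficiently long trajectories, it affects every criterion that prefers a policy with higher likelihood on each training trajectory (Theorem 4.3).

- **A rollout-level separation.** The failure persists in total variation and changes the horizon exponent of the sample complexity (Corollary 5.1).

Two consequences are worth noting.

**The critical exponent moves from two to one.** With independent data, ERM attains the usual entropy rate for $p<2$ and can miss it for $p>2$ (Birgé and Massart, 1993). With feedback, it can lose a polynomial factor for every $p>1$.

**The price belongs to the training method.** Building a net on some trajectories and fitting on the others removes the feedback term (Proposition 3.2).

## 2 Problem Setting

A trajectory is $S=(x_1,u_1,\dots,x_H,u_H)$, with contexts $x_h\in\mathcal X$ and tokens $u_h\in\{0,1\}$. A *design* is an arbitrary rule for drawing $x_h$ given $(x_{<h},u_{<h})$. A fully shared policy $f:\mathcal X\to[0,1]$ then draws $u_h=1$ with probability $f(x_h)$. Write $f(u\mid x)$ for its token probabilities and $P^f$ for the trajectory law under the given design.

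Taking $x_h=u_{<h}$ gives the binary case of Xu et al. (2026). More generally, $x_h$ may be any feature of a prompt and a prefix.

We observe $n$ independent trajectories from $P^{f^\star}$, where $f^\star$ need not belong to the class $\mathcal F$. A source that depends on more than the context is covered by appending its next-token probability to $x_h$ and letting $\mathcal F$ ignore that coordinate. With $k_f(x)=\mathrm{kl}(f^\star(x)\|f(x))$ denoting Bernoulli KL, the chain rule gives

$$
\mathrm{KL}(P^{f^\star}\|P^f)=\sum_{h=1}^H\mathbb E\,k_f(x_h). \tag{1}
$$

Points $x_1,\dots,x_d$ are *$t$-shattered* if there are levels $r_1,\dots,r_d$ such that, for every $\sigma\in\{\pm1\}^d$, some $f\in\mathcal F$ satisfies $\sigma_j(f(x_j)-r_j)\ge t$ for all $j$. A *profile* is a nonincreasing function $D:(0,1/4]\to\{1,2,\dots\}$.

**Assumption 1 (Boundedness and complexity).** Every $f\in\mathcal F$ takes values in $[1/4,3/4]$. For each $t\in(0,1/4]$, every $t$-shattered set has at most $D(t)$ points.

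**The twin process.** Let $\widetilde P$ be the law obtained by drawing $x_{1:H}$ from its marginal under $P^{f^\star}$ and then drawing independent tokens from $f^\star(\cdot\mid x_h)$. This is the decoupled version of the process (de la Peña and Giné, 1999). By (1), every policy has the same joint-KL risk in the original problem and in its twin. We define the *feedback rate* as

$$
\frac1H\,\mathrm{KL}(P^{f^\star}\|\widetilde P)
=\frac1H\,\mathbb E\log\frac{P^{f^\star}(u_{1:H}\mid x_{1:H})}{\prod_h f^\star(u_h\mid x_h)}. \tag{2}
$$

This is the directed information (Massey, 1990) from tokens to later contexts, per step. It is zero when the design ignores the tokens. It never exceeds $\log2$, since the numerator is at most one. Thus feedback rate at most $\beta=1$ is no restriction.

**Log-loss learners.** Put $\ell_i(f)=\sum_h\log f(u_h^i\mid x_h^i)$ and $\ell(f)=\sum_i\ell_i(f)$. ERM maximizes $\ell$ over $\mathcal F$. A policy $f$ is *dominated* if some $f'\in\mathcal F$ has $\ell_i(f')>\ell_i(f)$ for every $i$.

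Throughout, $N=nH$ and $\Lambda=\log(3N)$. The constants $c,C$ and those hidden in $\lesssim$ are absolute, and $C_\varepsilon$ depends only on $\varepsilon$. We assume the usual measurability of suprema and selections.

## 3 Upper Bounds under Feedback

### 3.1 Joint-KL Guarantees for ERM: Three Sources of Error

Let $\alpha(t)=\min\{1,D(t)/n\}$. With suprema over $t\in(0,1/4]$, define

$$
\begin{aligned}
\Gamma_{\rm tok}&=\sup_t\ \min\Big\{t,\ t\sqrt{D(t)/N},\ D(t)/N\Big\},\\
\Gamma_{\rm seq}&=\sup_t\ t^2\alpha(t),\\
\Gamma_{\rm fb}(\beta)&=\sup_t\ t\min\Big\{\alpha(t),\ \sqrt{\beta\alpha(t)}\Big\},
\end{aligned}
$$

and let $\Gamma(\beta)$ be their sum. The first term is the cost of fitting $N$ independent noisy labels. The second is the cost of contexts that $n$ trajectories fail to visit. The third is the price of feedback. At $\beta=1$, it differs from the second only in having $t$ in place of $t^2$.

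**Theorem 3.1 (ERM under feedback).** *Suppose Assumption 1 holds and the feedback rate is at most $\beta$. Let $\hat f\in\mathcal F$ satisfy $\ell(\hat f)\ge\sup_{\mathcal F}\ell-1$. For every $\varepsilon\in(0,1]$,*

$$
\mathbb E\,\mathrm{KL}(P^{f^\star}\|P^{\hat f})\le
\underbrace{(1+\varepsilon)\inf_{f\in\mathcal F}\mathrm{KL}(P^{f^\star}\|P^f)}_{\text{approximation error}}
+\underbrace{C_\varepsilon\Lambda^4H\,\Gamma(\beta)}_{\text{estimation error}}.
$$

Substituting $D(t)=\lceil t^{-p}\rceil$ gives the ERM entries of Table 1.

**Comparison with uniform covers and one-token reductions.** Assumption 1 allows classes whose log-ratio covering number is infinite, for which the bounds of Xu et al. (2026) are vacuous. Keeping one token per trajectory gives the per-token rate $n^{-2/(2+p)}$. For $p<2$ and polynomially long trajectories, Theorem 3.1 improves this by a polynomial factor, even with unrestricted feedback.

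**Core proof ideas.** A net built on the training contexts depends on the training tokens, so martingale concentration does not apply to it. A global change of measure to the twin, in the manner of Russo and Zou (2016), costs order $\beta$ per token however large $n$ is.

We instead chain over nets built on an independent sample and clip the links, adapting the truncation idea of Ossiander (1987). Martingale concentration controls the clipped chain. Up to constants and logarithms, its residual exceeds $t$ on only an $\alpha(t)$ fraction of positions. Marton's (1996) coupling of the tokens to their twins then charges feedback to this residual alone.

### 3.2 Removing the Feedback Term by Sample Splitting

As a benchmark we use the classical empirical-cover estimator (Buescher and Kumar, 1996; Rakhlin et al., 2017). Take two disjoint groups of $\lfloor n/2\rfloor$ trajectories. Choose a smallest subset of $\mathcal F$ that approximates every member within $r$ on all contexts of the first group. The *split learner* maximizes the likelihood of the second group over this subset.

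**Proposition 3.2.** *Under Assumption 1, for every design, $n\ge2$, $r\in[N^{-1/2},1]$ and $\varepsilon\in(0,1]$, the split learner satisfies*

$$
\mathbb E\,\mathrm{KL}(P^{f^\star}\|P^{\hat f})\le(1+\varepsilon)\inf_{f\in\mathcal F}\mathrm{KL}(P^{f^\star}\|P^f)
+C_\varepsilon\Lambda^3H\Big(r^2+\frac{D(r/8)}N+\Gamma_{\rm seq}\Big).
$$

The choice $r=N^{-1/(2+p)}$ gives the last column of Table 1. For $p\le2$, this has the form familiar from regression with repeated measurements (Cai and Yuan, 2011).

## 4 Lower Bounds under Feedback

We first show that each term of Theorem 3.1 is necessary, and then exhibit the feedback term on a fixed convex class.

**Sharpness for every profile.** A *penalty* is a function $\mathrm{pen}:\mathcal F\to\mathbb R\cup\{\infty\}$ that is finite somewhere. It may depend on $\mathcal F,n,H,\beta$, but not on the sample or the design. This includes plain ERM, fixed sieves, and posterior modes.

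**Theorem 4.1 (Penalized ERM).** *For every profile $D$, all $n,H\ge1$, and every $\beta\in[0,1]$, there is a finite class $\mathcal F$ satisfying Assumption 1 with the following property. For every penalty and every rule $\hat f\in\arg\max_{\mathcal F}(\ell-\mathrm{pen})$, there are a design and $f^\star\in\mathcal F$, with feedback rate at most $\beta$, such that*

$$
\mathbb E\,\mathrm{KL}(P^{f^\star}\|P^{\hat f})\ge cH\,\Gamma(\beta).
$$

**Corollary 4.2 (The largest price of feedback).** *For every profile, $\Gamma(1)\le(1+\sqrt H)\Gamma(0)$. For $D(t)=\lceil t^{-2}\rceil$ and $H\le n$,*

$$
\Gamma(0)\asymp(nH)^{-1/2},\qquad \Gamma(1)\asymp n^{-1/2}.
$$

The rate $n^{-1/2}$ is also achieved by fitting each position separately. At this profile, feedback therefore cancels the whole worst-case advantage of shared ERM over decomposable ERM.

**A classical convex example.** For $f:[0,1]\to\mathbb R$, define the $p$-variation seminorm

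$$
\|f\|_{(p)}=\sup_{y_0<\dots<y_k}\Big(\sum_{j=1}^k|f(y_j)-f(y_{j-1})|^p\Big)^{1/p}.
$$

Let $\mathcal V_p$ consist of the functions $f:[0,1]\to[1/4,3/4]$ with $\|f\|_{(p)}\le1$. This class is convex, and it is uniformly Donsker for $p<2$ (Dudley, 1992).

For $1<p\le2$, it satisfies Assumption 1 with $D(t)=\lceil t^{-p}\rceil$. Indeed, subtracting the functions that realize the two alternating patterns on $d$ shattered points gives $4t(d-1)^{1/p}\le2$. Without feedback, ERM on $\mathcal V_p$ therefore has per-token error $\widetilde O(N^{-2/(2+p)}+n^{-1})$.

**Theorem 4.3 (Bounded $p$-variation).** *Let $1<p\le2$, $H\ge2$, $\beta\in[1/n,1]$, and $\gamma=\beta^{1-1/p}n^{-1/p}$. There are a design and $f^\star\in\mathcal V_p$, with feedback rate at most $\beta$, such that the following hold.*

*(a) If $N\gamma\ge C\log(2n)$, then with probability at least $1/4$, every ERM over $\mathcal V_p$ satisfies $\mathrm{KL}(P^{f^\star}\|P^{\hat f})\ge cH\gamma$.*

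*(b) If $\beta=1$ and $H\ge Cn^{1/p}\log(2n)$, then with probability at least $3/4$, every undominated $f\in\mathcal V_p$ satisfies*

$$
\mathrm{KL}(P^{f^\star}\|P^f)\ge cHn^{-1/p}
\qquad\text{and}\qquad
\mathrm{TV}(P^{f^\star},P^f)\ge\tfrac12.
$$

Part (b) covers every exact optimizer of a criterion that strictly improves when all trajectory likelihoods increase. Examples are trimmed and median-of-means log-likelihoods. Another is the unpenalized $\rho$-criterion of Baraud and Birgé (2018), optimized over the whole class. Rohatgi et al. (2025) use that criterion to remove error amplification for finite classes.

In the construction, the truth spends the whole variation budget on a fine oscillation. Any policy that learns this oscillation can raise its likelihood by erasing it and spending the budget on one threshold per trajectory.

**Relation to other failures of ERM.** Chatterjee (2014) constructs convex sets on which least squares is suboptimal with independent noise. Block et al. (2024) show that ERM is suboptimal in smoothed online learning, where the input law changes over time. Here the trajectories are i.i.d., and the extra error disappears when the process is replaced by its twin. The bisection device we use goes back to Littlestone (1988).

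## 5 From Joint KL to Policy Learning Regret

The worst-case return gap over trajectory rewards in $[0,1]$ equals $\mathrm{TV}(P^{f^\star},P^{\hat f})$. We call it the rollout regret.

**Corollary 5.1.** *Let $1<p\le2$, $H\ge2$, and $f^\star\in\mathcal F=\mathcal V_p$. Consider the goal of expected rollout regret at most $1/10$.*

1. *$\widetilde O(H)$ trajectories suffice for ERM without feedback, and for the split learner under every design.*
2. *$\widetilde O(H^p)$ trajectories suffice for ERM under every design.*
3. *For every $n\le c(H/\log H)^p$, there is an instance on which every learner with undominated output has expected regret at least $3/8$.*

At $p=2$, feedback thus turns a linear horizon dependence into a quadratic one, although the population loss is unchanged.

## 6 Conclusion

Feedback adds one explicit term to the worst-case joint-KL error of log-loss training. For profiles $t^{-p}$, this term matters precisely when $p>1$, and it can multiply the error by $\sqrt H$. Neither data-independent penalties nor likelihood-monotone criteria remove it in general, but sample splitting does. It remains open whether a computationally simple training procedure can avoid it for general classes.

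## A Proof of Theorem 3.1 (Main Upper Bound)

Write $P_Ng=N^{-1}\sum_{i,h}g(x_h^i)$. Let $P'_N$ be the same average over an independent *ghost sample* of $n$ trajectories, and let $P$ be the population average. By (1), the joint KL of $f$ is $H\,Pk_f$. Put

$$
\xi_h^i=u_h^i-f^\star(x_h^i),\qquad
\langle\xi,g\rangle=\frac1N\sum_{i,h}\xi_h^ig(x_h^i),\qquad
\theta_f=\log\frac f{1-f}.
$$

For $f,f'\in\mathcal F$, we have $k_f\le\log4$ and, pointwise,

$$
|\theta_f-\theta_{f'}|\le6|f-f'|,\qquad
(f-f')^2\le k_f+k_{f'},\qquad
|\sqrt{k_f}-\sqrt{k_{f'}}|\le2|f-f'|. \tag{3}
$$

The last two follow from Pinsker's inequality $\mathrm{kl}(r\|q)\ge2(r-q)^2$ and the identity $\partial_q\mathrm{kl}(r\|q)=(q-r)/(q(1-q))$.

Note that $\Gamma_{\rm seq}\ge1/(16n)$. By Lemma D.1, on any $2N$ contexts and for $0<t\le1$, the class contains a supremum-norm $t$-net of log-cardinality at most

$$
\mathcal E(t):=C\,D(t/8)\log^2(8N/t).
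$$

### A.1 Step 1: transfer between samples

**Lemma A.1.** *(i) Let $t\ge1/(2N)$. Suppose random $f,f'\in\mathcal F$, possibly depending on both samples, differ by at most $t$ on all ghost contexts. Then*

$$
\mathbb E P_N(|f-f'|>s)\lesssim\Lambda^2\alpha(s/64)\quad(2t\le s\le1),
\qquad
\mathbb E P_N(f-f')^2\lesssim t^2+\Lambda^3\Gamma_{\rm seq}.
$$

*(ii) For any random $\hat f\in\mathcal F$ and $\varepsilon\in(0,1]$,*

$$
\mathbb E Pk_{\hat f}\le(1+\varepsilon)^3\,\mathbb E P_Nk_{\hat f}+C_\varepsilon\Lambda^3\Gamma_{\rm seq}.
$$

*Proof.* (i) The class $\{|f-f'|:f,f'\in\mathcal F\}$ has $(s/4)$-covers of log-size $2\mathcal E(s/8)$. Apply Lemma D.2 with threshold $s/2$ and $\varepsilon=1$. The ghost term vanishes, which gives the first bound. For the second, integrate against $2s\,ds$ and use $\alpha(s/64)\lesssim\Gamma_{\rm seq}/s^2$.

(ii) Take the ghost sample independent of the data and $\hat f$, and put $g=\sqrt{k_{\hat f}}\le2$. Then

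$$
P'_Ng^2=(1+\varepsilon)^2\int_0^22\tau\,P'_N\big(g>(1+\varepsilon)\tau\big)\,d\tau.
$$

By (3), the class $\{\sqrt{k_f}\}$ has $(\varepsilon\tau/2)$-covers of log-size $\mathcal E(\varepsilon\tau/4)$. Lemma D.2, with the samples exchanged, gives

$$
\mathbb E Pk_{\hat f}\le(1+\varepsilon)^3\mathbb E P_Nk_{\hat f}
+8\int_0^2\tau\min\Big\{1,\frac{3\mathcal E(\varepsilon\tau/4)}{\varepsilon n}\Big\}d\tau.
$$

The range $\tau\le1/N$ contributes $O(N^{-2})$. Elsewhere the minimum is at most $C_\varepsilon\Lambda^2\alpha(\varepsilon\tau/32)\le C_\varepsilon\Lambda^2\Gamma_{\rm seq}/\tau^2$. Integrating proves the claim. ∎

### A.2 Step 2: correlation with the noise

Abbreviate $\Gamma=\Gamma(\beta)$.

**Lemma A.2.** *Suppose $\Gamma\le2^{-10}$. Fix $\bar f\in\mathcal F$, and let $\hat f\in\mathcal F$ be any estimator. Put $g=\theta_{\hat f}-\theta_{\bar f}$ and $\Delta^2=\mathbb E P_Ng^2$. Then*

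$$
\mathbb E\langle\xi,g\rangle\lesssim\Lambda\sqrt\Gamma\,\Delta+\Lambda^4\Gamma.
$$

*Proof.* Let $t_k=8\sqrt\Gamma\,2^{-k}$ for $0\le k\le K$, where $K$ is the last index with $t_K>8\Gamma$. Then $t_0\le1/4$, $1/(2N)\le t_K\le16\Gamma$, and $K\lesssim\Lambda$.

For $t=t_k/8\in(\Gamma,\sqrt\Gamma]$, the definition of $\Gamma_{\rm tok}$ gives either $t\sqrt{D(t)/N}\le\Gamma$ or $D(t)/N\le\Gamma$. The second alternative implies the first. Hence

$$
t_k\sqrt{\mathcal E(t_k)/N}\lesssim\Lambda\Gamma,
\qquad
\sqrt{\mathcal E(t_0)/N}\lesssim\Lambda\sqrt\Gamma. \tag{4}
$$

Apply Lemma D.4 independently to each trajectory, using fresh randomness, and put $\tilde\xi_h^i=\tilde u_h^i-f^\star(x_h^i)$.

**The twin noise.** Build $t_k$-nets on the training contexts, and let $f_k$ approximate $\hat f$ in the $k$th net. Then

$$
g=(\theta_{f_0}-\theta_{\bar f})+\sum_{k=1}^K(\theta_{f_k}-\theta_{f_{k-1}})+(\theta_{\hat f}-\theta_{f_K}).
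$$

On the training contexts, the first term has root mean square at most $\Delta+6t_0$. The $k$th link is bounded by $18t_k$ and lies in a family of log-size $2\mathcal E(t_k)$. The last term is bounded by $6t_K$. Lemma D.3 and (4) yield

$$
\mathbb E\langle\tilde\xi,g\rangle\lesssim\Lambda\sqrt\Gamma\,\Delta+\Lambda^2\Gamma. \tag{5}
$$

**The clipped chain.** Now build $t_k$-nets on the ghost contexts, and let $f'_k$ approximate $\hat f$ there. With $\mathrm{clip}_a$ denoting projection onto $[-a,a]$, define

$$
g^\circ=\theta_{f'_0}-\theta_{\bar f}+\sum_{k=1}^K\mathrm{clip}_{36t_k}\big(\theta_{f'_k}-\theta_{f'_{k-1}}\big),
\qquad w=g-g^\circ.
$$

The initial difference and each clipped link lie in finite families determined by the ghost sample. Lemma D.3 therefore applies to both noises. By Lemma A.1(i), the initial difference has root mean square at most $\Delta+C\Lambda^{3/2}\sqrt\Gamma$. Using (4),

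$$
|\mathbb E\langle\xi,g^\circ\rangle|+|\mathbb E\langle\tilde\xi,g^\circ\rangle|
\lesssim\Lambda\sqrt\Gamma\,\Delta+\Lambda^3\Gamma. \tag{6}
$$

**The residual.** Let $q(s)=\mathbb E P_N(|w|>s)$. At every context,

$$
|w|\le6|f'_0-\hat f|+36t_0\le12. \tag{7}
$$

At a context where $|f'_j-\hat f|\le2t_j$ for all $j\le k$, the first $k$ links are not clipped. There we have $|w|\le12t_k+36\sum_{j>k}t_j\le48t_k$.

For $1\le k\le K$ and $s\in[48t_k,48t_{k-1})$, a union bound and Lemma A.1(i) therefore give

$$
q(s)\lesssim\Lambda^2\sum_{j\le k}\alpha(t_j/32)\lesssim\Lambda^3\alpha(s/3072).
$$

For $48t_0\le s\le12$, inequality (7) shows that $|w|>s$ forces $|f'_0-\hat f|>s/24\ge2t_0$. The same final bound on $q(s)$ follows from Lemma A.1(i).

The function $w$ does not depend on the coupling randomness. Thus $\mathbb E\langle\xi-\tilde\xi,w\rangle=\mathbb E\langle\zeta,w\rangle$, with $\zeta$ as in Lemma D.4. Since $|\zeta|\le1$ and its mean square is at most $2\beta$, the layer-cake formula and Cauchy–Schwarz give

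$$
\begin{aligned}
\mathbb E\langle\xi-\tilde\xi,w\rangle
&\le48t_K+\int_{48t_K}^{12}\min\big\{q(s),\sqrt{2\beta q(s)}\big\}\,ds\\
&\lesssim\Gamma+\Lambda^3\Gamma_{\rm fb}(\beta)\int_{48t_K}^{12}\frac{ds}s
\ \lesssim\ \Lambda^4\Gamma.
\end{aligned} \tag{8}
$$

Finally, combine (5), (6) and (8) using

$$
\langle\xi,g\rangle=\langle\tilde\xi,g\rangle+\langle\xi,g^\circ\rangle-\langle\tilde\xi,g^\circ\rangle+\langle\xi-\tilde\xi,w\rangle. \qquad ∎
$$

### A.3 Completing the proof

If $\Gamma>2^{-10}$, the theorem follows from $k_f\le\log4$. Otherwise fix $\bar f\in\mathcal F$. Since $\log f(u\mid x)=u\theta_f(x)+\log(1-f(x))$,

$$
\frac{\ell(f)-\ell(\bar f)}N=\langle\xi,\theta_f-\theta_{\bar f}\rangle-P_Nk_f+P_Nk_{\bar f}. \tag{9}
$$

Let $R=\mathbb E P_Nk_{\hat f}$ and $\bar R=Pk_{\bar f}$. By (3), $\Delta^2\le36(R+\bar R)$. Near-maximality of $\hat f$, identity (9) and Lemma A.2 give

$$
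R\le\bar R+C\Lambda\sqrt{\Gamma(R+\bar R)}+C\Lambda^4\Gamma.
$$

The arithmetic–geometric mean inequality yields $R\le(1+\varepsilon)\bar R+C_\varepsilon\Lambda^4\Gamma$. Apply Lemma A.1(ii), rescale $\varepsilon$, multiply by $H$, and take the infimum over $\bar f$. ∎

## B Proofs of Theorems 4.1 and 4.3 (Lower Bounds)

Write $\sigma=2u-1$ for the sign of a token. For bits $z_1,\dots,z_k$, set

$$
y(z_{1:k})=\sum_{l=1}^kz_l2^{-l}+2^{-k-1}.
$$

Comparing binary expansions shows that, for $l\le k$,

$$
z_l=1\ \Rightarrow\ y(z_{<l})<y(z_{1:k}),\qquad
z_l=0\ \Rightarrow\ y(z_{<l})>y(z_{1:k}). \tag{10}
$$

### B.1 Proof of Theorem 4.1

It suffices to match each of the three expressions defining $\Gamma(\beta)$ at each fixed $t$. We then choose the class for a nearly largest one.

**The class.** Take an integer $d\le D(t)$ and an amplitude $0<a\le t$. Let $Y=2^{-H-1}\mathbb Z\cap(0,1)$, and index policies by $\tau\in(Y\cup\{0\})^d$. The contexts consist of $d$ *cells* $\{j\}\times Y$, a *null* context $\circ$, and one *tag* $c_\tau$ per policy. Define

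$$
f_\tau(j,y)=\tfrac12+a\mathbf1\{y\le\tau_j\},\qquad
f_\tau(\circ)=\tfrac12,\qquad
f_\tau(c_{\tau'})=\tfrac12+\tfrac14\mathbf1\{\tau=\tau'\}.
$$

The tags are in the spirit of the hypothesis-identifying labels of Daniely and Shalev-Shwartz (2014).

A shattered set containing a tag is a singleton, because only one policy is high at that tag. Any other shattered set has at most one point per cell, and is empty at scales above $t$. Thus Assumption 1 holds.

**The sequence term.** Take $d=\min\{D(t),n\}$ and $a=t$. For each $j$, a trajectory stays at $(j,1/2)$ with probability $1/(2n)$. Otherwise it stays at $\circ$. There is no feedback.

Draw the $\tau_j$ independently and uniformly from $\{0,1/2\}$. Each cell is unvisited with probability at least $1/2$. On that event, any estimate of its value has conditional mean squared error at least $t^2/4$. By Pinsker's inequality, the average joint KL is at least $Ht^2\alpha(t)/8$.

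**From likelihood gain to risk.** For each remaining term, we will construct a design that uses no tags and has these properties under $f^\star=f_0$:

- Each position is null with probability at least $1/2$. Null positions are selected in advance, and the design ignores their tokens.
- Lemma D.5 certifies feedback rate at most $\beta$.
- With probability at least $q=1/320$, we have $\max_\tau\ell(f_\tau)-\ell(f_0)\ge N\gamma$, where $0<\gamma\le1$.

We claim that these imply worst-case risk at least $cH\gamma$ for every penalty. Note that each token at a tag changes a log-likelihood ratio by less than one.

First suppose $\mathrm{pen}(f_\tau)>\mathrm{pen}(f_{\tau'})+N\gamma/2$ for some $\tau,\tau'$. Take $f^\star=f_\tau$. Draw i.i.d. contexts equal to $c_\tau$ with probability $\gamma/4$ and to $\circ$ otherwise. With probability at least $1/2$, there are at most $N\gamma/2$ tags, so $f_\tau$ is not a maximizer. Every other policy has joint KL at least $H\gamma/32$.

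Otherwise all penalties are within $N\gamma/2$ of each other. Use the constructed design with $f^\star=f_0$, replacing each null context independently by $c_0$ with probability $q\gamma/8$. This preserves the feedback bound and the law of the data in the cells. By Markov's inequality, there are at most $N\gamma/4$ tags with probability at least $1-q/2$. Hence $f_0$ is not a maximizer with probability at least $q/2$. Every other policy has joint KL at least $Hq\gamma/128$, which proves the claim.

In both constructions below, we use $\log(1+2a\sigma)\ge2a\sigma-4a^2$.

**The token term.** Take

$$
d=\min\{D(t),N\},\qquad v=\frac N{2d},\qquad a=\min\Big\{t,\frac1{72\sqrt v}\Big\}.
$$

Draw i.i.d. contexts equal to $\circ$ with probability $1/2$ and otherwise uniform on the points $(j,1/2)$. Let $W_j$ be the sum of signs in cell $j$, and raise the policy on the cells with $W_j>0$. By Lemma D.6, with probability at least $1/40$ the gain is at least

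$$
\frac{2ad\sqrt v}9-8a^2dv\ge\frac{ad\sqrt v}9.
$$

We may therefore take $\gamma=a/(18\sqrt v)\gtrsim\min\{t,t\sqrt{D(t)/N},D(t)/N\}$.

**The feedback term.** Assume $\beta>0$. Put $d=\min\{D(t),n\}$, $\alpha=d/n$ and $L=\lceil\alpha/\beta\rceil$. Then

$$
t\alpha/\sqrt L\ge t\min\{\alpha,\sqrt{\alpha\beta}\}/\sqrt2.
$$

The quantity $t\alpha/\sqrt H$ is at most each of $t$, $t\sqrt{D(t)/N}$, and $D(t)/N+t^2\alpha$. Consequently,

$$
t\alpha(t)/\sqrt H\le\Gamma_{\rm tok}+\Gamma_{\rm seq}. \tag{11}
$$

If $L>H$ or $t>1/(36\sqrt L)$, then $t\alpha/\sqrt L\le36(\Gamma_{\rm tok}+\Gamma_{\rm seq})$, and the earlier cases suffice. Assume neither holds, and take $a=t$.

A trajectory selects each cell with probability $1/(2n)$ and is otherwise null. In cell $j$, it consists of $B=\lfloor H/L\rfloor$ blocks of length $L$, followed by null positions. Let $W_k$ be the sum of signs in block $k$, and put $z_k=\mathbf1\{W_k>0\}$. The context throughout block $k$ is $(j,y(z_{<k}))$. Lemma D.5 bounds the feedback rate by $\alpha B/H\le\beta$.

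Each cell is selected by exactly one trajectory with probability at least $1/4$. Hence at least $d/8$ cells have this property with probability at least $1/8$. Condition on such a selection. These cells contain $K\ge dH/(16L)$ blocks of independent fair tokens.

In each of these cells set $\tau_j=y(z_{1:B})$, and elsewhere set $\tau_j=0$. By (10), the policy is raised exactly on those of the $K$ blocks with positive sum. By Lemma D.6, with conditional probability at least $1/40$ its gain is at least

$$
\frac{2tK\sqrt L}9-4t^2KL\ \ge\ \frac{tK\sqrt L}9\ \ge\ \frac{Nt\alpha}{144\sqrt L}.
$$

Taking $\gamma=t\alpha/(144\sqrt L)$ completes the proof. ∎

### B.2 Proof of Theorem 4.3

Here $\gamma=\beta^{1-1/p}n^{-1/p}\in[1/n,1]$. Set $m=\lceil(400/\gamma)^{p/2}\rceil$ and $b=m^{-1/p}$. Then

$$
\gamma/1600\le b^2\le\gamma/400,\qquad m+1\le1200/\gamma\le1200n. \tag{12}
$$

**The truth.** Let $y_j=j/(2m)$ for $0\le j\le m$. Define $f^\star=1/2+s$, where $s=b$ on $[y_j,y_{j+1})$ when $m-j$ is odd, and $s=0$ elsewhere. In particular, $s=0$ on $[1/2,1]$. The function has two values and $m$ jumps, so $\|f^\star\|_{(p)}^p=mb^p=1$.

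**The design.** Fix $4n^2$ disjoint open intervals in $(1/2,1)$, again called cells. A trajectory is *active* with probability $\beta$, in which case it selects a uniform cell. Let $H_1=\lceil H/2\rceil$.

- For $h\le H_1$, an active trajectory uses the image of $y(u_{<h})$ under the increasing affine map from $(0,1)$ to its cell. An inactive trajectory uses context $1$.
- For $h>H_1$, contexts are i.i.d. uniform on $\{y_0,\dots,y_m\}$. We call these the *signal positions*.

Lemma D.5 bounds the feedback rate by $\beta$.

**Inaccurate policies have large risk.** For $f\in\mathcal V_p$, put $e=f-f^\star$. With $\eta=2^{-10}$, call $f$ *accurate* if $\sum_j|e(y_j)|^p\le\eta^p$. If $f$ is not accurate, then $p\le2$ gives

$$
\frac1{m+1}\sum_je(y_j)^2\ge\eta^2(m+1)^{-2/p}\ge c\gamma.
$$

The signal positions then contribute at least $cH\gamma$ to its joint KL.

These positions are i.i.d. under both policies. Two Bernoulli laws whose means differ by $e$ have Hellinger affinity at most $1-e^2/2$. An inaccurate policy therefore also satisfies

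$$
\mathrm{TV}(P^{f^\star},P^f)\ge1-\exp(-cH\gamma). \tag{13}
$$

It remains to improve the likelihood of every accurate policy.

**The exchange.** Let $f$ be accurate. By Minkowski's inequality, its increments along $y_0,\dots,y_m$ have $\ell_p$ norm at least $1-2\eta$. Concatenating partitions shows that its $p$-variation seminorm on $[1/2,1]$ is at most

$$
\big(1-(1-2\eta)^p\big)^{1/p}\le(4\eta)^{1/p}\le1/16.
$$

Let $\bar e$ equal $e(y_j)$ on $[y_j,y_{j+1})$ for $j<m$, and equal $e$ on $[1/2,1]$. Then

$$
\|\bar e\|_{(p)}\le2\eta+1/16\le1/8,\qquad \|\bar e\|_\infty\le\eta+1/16\le1/8.
$$

Suppose there are $A\ge1$ active trajectories, in distinct cells, and put $a=(3A)^{-1/p}/8$. In the cell of trajectory $i$, let $\psi=a$ to the left of the image of $y(u^i_{1:H_1})$, and let $\psi=-a$ on the rest of the cell. Set $\psi=0$ outside these cells.

This function has at most $3A$ jumps and oscillation at most $2a$. Hence $\|\psi\|_{(p)}\le1/4$ and $\|\psi\|_\infty\le1/8$, so

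$$
f':=\tfrac12+\bar e+\psi\in\mathcal V_p.
$$

On $[1/2,1]$, we have $f'=f+\psi$. By (10), passing from $f$ to $f'$ raises the probability of each of the first $H_1$ tokens of every active trajectory by $a$. Each active trajectory thus gains at least $aH/2$ in log-likelihood on these positions. The first $H_1$ positions of inactive trajectories are unaffected.

If $A\ge\beta n/2$, the total gain is at least

$$
\frac{AaH}2\ge\frac{H(\beta n)^{1-1/p}}{48}=\frac{N\gamma}{48}. \tag{14}
$$

If $\beta=1$, every trajectory gains at least $H\gamma/48$.

**The cost of the exchange.** At a signal position with token sign $\sigma$, the loss in log-likelihood is

$$
\log\frac{1/2+\sigma(s+e)}{1/2+\sigma e}\le\frac{\sigma s}{1/2+\sigma e}\le2\sigma s+6b|e|.
$$

Consider a fixed set of at most $T$ signal positions. The variables $2\sigma s$ are independent, lie in $[-2b,2b]$, and have mean at most $4b^2$. By the Hoeffding and Chernoff bounds, outside an event of probability

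$$
\exp(-b^2T/8)+(m+1)\exp\Big(-\frac{T}{3(m+1)}\Big), \tag{15}
$$

their sum is at most $5b^2T$ and each $y_j$ occurs at most $2T/(m+1)$ times. This event does not depend on $f$.

Every accurate $f$ has $(m+1)^{-1}\sum_j|e(y_j)|\le\eta b$. Outside the exceptional event, the cost for every accurate $f$ is therefore at most

$$
5b^2T+12\eta b^2T\le6b^2T<T\gamma/48. \tag{16}
$$

By (12), the probability (15) is at most $1/(8n)$ when $T\gamma\ge C\log(2n)$.

**Conclusion.** The selected cells are distinct with probability at least $7/8$.

For (a), apply (16) to all signal positions with $T=N$. The binomial variable $A$ is at least $\lfloor\beta n\rfloor\ge\beta n/2$ with probability at least $1/2$. With probability at least $1/4$, the gain (14) therefore exceeds the cost, and no accurate policy is an ERM.

For (b), all trajectories are active. Apply (16) to each one with $T=H$, and take a union bound. With probability at least $3/4$, every accurate policy is dominated. Enlarging $C$ makes the bound in (13) at least $1/2$. ∎

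## C Remaining Proofs

**Proof of Proposition 3.2.** Replacing $n$ by $\lfloor n/2\rfloor$ changes the relevant quantities by constant factors. Treat the first group as the ghost sample and the second as the training sample.

Fix $\bar f\in\mathcal F$, and let $f_1$ be its approximation in the net. Lemma A.1(i) and the last inequality in (3) give

$$
R_1:=\mathbb E P_Nk_{f_1}\le(1+\varepsilon)Pk_{\bar f}+C_\varepsilon(r^2+\Lambda^3\Gamma_{\rm seq}).
$$

The net and $f_1$ are determined by the first group. Put $R=\mathbb E P_Nk_{\hat f}$. Identity (9), Lemma D.3 and (3) give

$$
R\le R_1+C\sqrt{(R+R_1)\,\mathcal E(r)/N}.
$$

Thus $R\le(1+\varepsilon)R_1+C_\varepsilon\mathcal E(r)/N$. Apply Lemma A.1(ii), which uses a fresh ghost sample, and rescale $\varepsilon$. ∎

**Proof of Corollary 4.2.** The first claim follows from (11). For $D(t)=\lceil t^{-2}\rceil$, substitution gives $\Gamma_{\rm tok}\asymp N^{-1/2}$, $\Gamma_{\rm seq}\asymp n^{-1}$, and $\Gamma_{\rm fb}(1)\asymp n^{-1/2}$. ∎

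**Proof of Corollary 5.1.** For $p\le2$ and $n\ge H$,

$$
H\big(N^{-2/(2+p)}+n^{-1}\big)\le2\sqrt{H/n}.
$$

Feedback adds order $Hn^{-1/p}$ for ERM. Claims 1 and 2 follow from Theorem 3.1, Proposition 3.2, and the Pinsker and Jensen inequalities. For sufficiently small $c$, the condition in claim 3 implies $H\ge Cn^{1/p}\log(2n)$, so Theorem 4.3(b) applies. ∎

## D Technical Tools

**Lemma D.1 (Alon et al., 1997; Anthony and Bartlett, 1999, Theorem 12.8).** *Let $0<s\le1$ and $d\ge1$. If a class of $[0,1]$-valued functions has fat-shattering dimension at most $d$ at scale $s/4$, then on any $m$ points it has a supremum-norm $s$-cover of log-cardinality at most $Cd\log^2(2m/s)$.*

Doubling the radius allows the centers to be chosen in the class.

The next lemma is a standard margin symmetrization, applied to whole trajectories.

**Lemma D.2.** *Suppose $\mathcal G$ has a supremum-norm $s$-cover of size at most $M$ on every set of at most $2N$ contexts. For $\tau\in\mathbb R$ and $\varepsilon\in(0,1]$,*

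$$
\mathbb E\sup_{g\in\mathcal G}\big[P_N(g>\tau+2s)-(1+\varepsilon)P'_N(g>\tau)\big]\le\min\Big\{1,\frac{3\log M}{\varepsilon n}\Big\}.
$$

*Proof.* The bound by one is immediate. Condition on the unordered pairs $\{S_i,S'_i\}$, whose orders are independent and uniform, and fix a cover on their contexts. If $v$ approximates $g$, then

$$
\mathbf1\{g>\tau+2s\}\le\mathbf1\{v>\tau+s\}\le\mathbf1\{g>\tau\}.
$$

Let $a_i,a'_i\in[0,1]$ be the fractions of contexts in $S_i,S'_i$ at which $v>\tau+s$. Write

$$
a_i-(1+\varepsilon)a'_i=(1+\varepsilon/2)(a_i-a'_i)-(\varepsilon/2)(a_i+a'_i).
$$

Since $(a_i-a'_i)^2\le a_i+a'_i$, the moment generating function of this variable at $\varepsilon/3$ is at most one. Multiply over $i$, sum over the cover, and apply Jensen's inequality. ∎

**Lemma D.3 (Finite selection).** *Let $V$ contain at most $M$ bounded functions, and let $\hat v\in V$ be any random selection. If $V$ is determined by the ghost sample, then*

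$$
|\mathbb E\langle\xi,\hat v\rangle|\le\sqrt{\frac{\log M}{2N}\,\mathbb E P_N\hat v^2}.
$$

*The same bound holds for the twin noise $\tilde\xi$, even if $V$ also depends on the training contexts.*

*Proof.* For $\xi$, condition on the ghost sample and reveal the positions in order. For $\tilde\xi$, also condition on all training contexts. In both cases, Hoeffding's lemma gives

$$
\mathbb E\exp\big(\lambda N\langle\xi,v\rangle-\lambda^2NP_Nv^2/8\big)\le1
$$

for each $v\in V$ and real $\lambda$, with the appropriate noise. Summing over $V$ and applying Jensen's inequality gives $\lambda\mathbb E\langle\xi,\hat v\rangle\le\lambda^2\mathbb E P_N\hat v^2/8+(\log M)/N$. Optimize over $\lambda$. ∎

**Lemma D.4 (Coupling of Marton, 1996).** *Suppose the feedback rate is at most $\beta$. Using independent auxiliary randomness, one can construct from $S$ tokens $\tilde u_{1:H}$ that, given $x_{1:H}$, are independent with means $f^\star(x_h)$. Moreover, $\zeta_h=\mathbb E[u_h-\tilde u_h\mid S]$ satisfies*

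$$
|\zeta_h|\le1,\qquad\sum_h\mathbb E\zeta_h^2\le2\beta H.
$$

*Proof.* Put $r_h=f^\star(x_h)$ and $q_h=\Pr(u_h=1\mid x_{1:H},u_{<h})$. If $q_h>r_h$, flip a token $1$ with probability $(q_h-r_h)/q_h$. If $q_h<r_h$, flip a token $0$ with probability $(r_h-q_h)/(1-q_h)$.

Given the contexts and all earlier tokens and flips, the resulting token has mean $r_h$. This proves conditional independence. When $q_h>r_h$,

$$
\mathbb E[\zeta_h^2\mid x_{1:H},u_{<h}]=\frac{(q_h-r_h)^2}{q_h}
\le2\int_{r_h}^{q_h}\frac{q_h-s}{s(1-s)}\,ds=2\,\mathrm{kl}(q_h\|r_h).
$$

The other case is symmetric. By the chain rule, $\sum_h\mathbb E\,\mathrm{kl}(q_h\|r_h)=\mathrm{KL}(P^{f^\star}\|\widetilde P)$. ∎

**Lemma D.5 (Seeded designs).** *Suppose a design first draws a finite-valued seed $\omega$ and then computes $x_h$ from $(\omega,u_{<h})$. Its feedback rate is at most $\mathrm{Ent}(x_{1:H}\mid\omega)/H$, where $\mathrm{Ent}$ is Shannon entropy.*

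*Proof.* Write $x=x_{1:H}$, $u=u_{1:H}$, and $Q(u\mid x)=\prod_hf^\star(u_h\mid x_h)$. Almost surely, $\Pr(u\mid x,\omega)=Q(u\mid x)/\Pr(x\mid\omega)$. Since conditioning reduces entropy,

$$
\mathbb E\log\frac{\Pr(u\mid x)}{Q(u\mid x)}\le\mathbb E\log\frac{\Pr(u\mid x,\omega)}{Q(u\mid x)}=\mathrm{Ent}(x\mid\omega). \qquad ∎
$$

**Lemma D.6.** *Let each of $W_1,\dots,W_K$ be a sum of independent symmetric $\{-1,0,1\}$-valued variables, with total variance $v\ge1/2$. The $W_k$ may be dependent. Then*

$$
\Pr\Big(\sum_k\max\{W_k,0\}\ge K\sqrt v/9\Big)\ge1/40.
$$

*Proof.* We have $\mathbb E W_k^4\le v+3v^2\le5v^2$, so Hölder's inequality gives $\mathbb E|W_k|\ge\sqrt{v/5}$. By symmetry, the sum $Z$ in the statement satisfies $\mathbb E Z\ge K\sqrt{v/20}$ and $\mathbb E Z^2\le K^2v/2$. Apply the Paley–Zygmund inequality at $\mathbb E Z/2$. ∎

## E Limitations

The upper bounds hold in expectation and concern binary tokens with model probabilities bounded away from zero and one. Theorems 3.1 and 4.1 match up to a factor $\log^4(3N)$. They describe the worst class with a given profile, and particular classes can behave better. The hard instances use contexts and thresholds whose precision grows with the horizon, so they do not establish the same loss for fixed-precision networks. The split learner is a statistical benchmark, and we make no claim about its running time.
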